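# The Equivalence of Key Column Decomposition and Basis Factorization by One Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birge showed that a key column variant of Dantzig-Wolfe decomposition and a basis factorization strategy follow the same path on a block angular linear program, provided they share a starting basis and index-based pivot rules. We derive this theorem from one substitution, which identifies the restricted master with a restriction of the original program. The proof treats any number of blocks, bounded or not. It also covers degenerate subprogram pivots and all key changes, under two conventions that complete the original algorithms.

## I. Introduction

A block angular linear program can be solved by the simplex method with a factored basis (Winkler [10]) or by generating the columns of a master program (Dantzig and Wolfe [6]). Relations between the two approaches were noted by Kallio [7] and in [9]. Birge [2] gave a strategy for each and proved that the two strategies visit the same solutions.

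Birge's proof, the only earlier one known to us, is written for one bounded block and uses three lemmas. The first follows the methods through the first generated column. The second is an induction on the number of generated columns, in which a dual solution is constructed and the master tableau is reduced explicitly. The third analyzes the replacement of a key column.

Here one lemma replaces all three. Once the key weights are eliminated, the restricted master and its side constraints are the original program, with some variables set to zero and others rescaled by positive factors. Such a rescaling changes neither the signs of reduced costs nor the outcome of a ratio test. No tableau has to be computed. Since the lemma holds for every key, a key replacement needs no calculation either.

The ingredients are not new. Elimination of a block's basic variables underlies Rosen's partitioning method [8]. Elimination of a key variable through a convexity row is the device of Dantzig and Van Slyke [5], and Barnhart et al. [1] apply it to a column generation master. The scaling in (7) and the pricing identity (8) below both occur in Birge's second lemma. The simplification comes from using the scaling as a bijection between whole solution sets, so that bases, edges and ratio tests all correspond at once.

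Section II states the strategies and Section III proves their equivalence.

## II. Problem Definition

Consider the program

$$
\begin{aligned}
\min\quad & cx+\sum_{i=1}^k d^iy^i\\
\text{s.t.}\quad & Ax+\sum_{i=1}^k T^iy^i=b,\\
& W^iy^i=h^i,\qquad i=1,\dots,k,\\
& x,y^1,\dots,y^k\ge 0,
\end{aligned}\tag{1}
$$

where $b$ has $m_0$ components. The variables have distinct indices: $X$ indexes $x$, and $J^i$ indexes $y^i$. We identify a basis with its index set and write $B+q-r$ for $(B\cup\{q\})\setminus\{r\}$.

The *edge* of a nonbasic variable is the half-line of solutions of the equations obtained by raising that variable while the other nonbasic variables stay at zero. Its reduced cost is the slope of the objective along the edge, and it is *eligible* if this slope is negative. A *ratio test* finds the longest step that keeps certain quantities nonnegative. A quantity *blocks* if it is decreasing and equals zero at that step.

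A *key* is a set $K=K^1\cup\dots\cup K^k$ in which each $K^i\subseteq J^i$ is a basis of $W^i$, with basis matrix $W^i_K$. Every basis of (1) contains a key, because the block $i$ rows of its matrix are independent and vanish outside $J^i$. For $j\in J^i\setminus K$, put

$$\bar h^i=(W^i_K)^{-1}h^i,\qquad \bar w_j=(W^i_K)^{-1}W^i_{\cdot j}.$$

Let $v^i$ equal $\bar h^i$ on $K^i$ and $0$ elsewhere in $J^i$. Let $u^j$ equal $-\bar w_j$ on $K^i$, $1$ at $j$, and $0$ elsewhere in $J^i$. Then $W^iy^i=h^i$ if and only if

$$y^i=v^i+\sum_{j\in J^i\setminus K}y_ju^j.\tag{2}$$

Basis factorization is the simplex method on (1), with (2) used to eliminate a key $K$ contained in the current basis $B$. Its strategy gives priority to $x$ and to a list $S$ of nonkey $y$ variables, called *supplemental*.

#### Basis Factorization - First Block Strategy (FBS)

1. Start from a feasible basis $B$ consisting of a key $K$ and $m_0$ indices of $X$. Set $S=\emptyset$.
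2. If $X\cup S$ contains eligible indices, choose one, $q$. Otherwise replace $S$ by $S\cap B$, choose an eligible $q$ from the first block that has one, and add $q$ to $S$. If no block has one, stop.
3. Apply the ratio test to the basic variables along the edge of $q$. If none blocks, stop. Otherwise choose a blocking index $r$ and replace $B$ by $B+q-r$. If $r\notin K$, go to Step 2.
4. If $r\in K^i$, select a new $K^i$ within $B$, set $S=B\setminus(X\cup K)$, and go to Step 2.

In the decomposition, $v^i$ generates the *key column* of block $i$. Each $j\in S^i=S\cap J^i$ generates a column from a vector

$$g^j=\varepsilon_jv^i+\theta_ju^j,\qquad \theta_j>0.$$

For an extreme point adjacent to $v^i$, we have $\varepsilon_j=1$, and $\theta_j$ is the step of the pivot that reaches it. For a ray, $\varepsilon_j=0$ and $\theta_j=1$. Weights $\lambda$ represent the point

$$y^i(\lambda)=\lambda^i_0v^i+\sum_{j\in S^i}\lambda_jg^j,\tag{3}$$

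and the restricted master is

$$
\begin{aligned}
\min\quad & cx+\sum_i d^iy^i(\lambda)\\
\text{s.t.}\quad & Ax+\sum_i T^iy^i(\lambda)=b,\\
& \lambda^i_0+\sum_{j\in S^i}\varepsilon_j\lambda_j=1,\qquad i=1,\dots,k,\\
& x\ge0,\qquad \lambda_j\ge 0\quad (j\in S).
\end{aligned}\tag{4}
$$

The key weights $\lambda_0^i$ are free in sign and always basic. A master basis is therefore specified by the set $C\subseteq X\cup S$ of its other $m_0$ indices. Feasibility in the blocks is enforced by the side constraints

$$\sum_{j\in S^i}\bar w_j\theta_j\lambda_j\le\bar h^i,\qquad i=1,\dots,k,\tag{5}$$

whose rows are indexed by $K$. If $(\pi,\sigma^1,\dots,\sigma^k)$ are the prices of the master basis, subprogram $i$ is

$$\min\{(d^i-\pi T^i)y^i:\ W^iy^i=h^i,\ y^i\ge0\}.\tag{6}$$

#### Dantzig-Wolfe Decomposition - Key Column Strategy (KCS)

1. Start from a key $K$ with every $v^i\ge0$ and a feasible master basis $C\subseteq X$. Set $S=\emptyset$.
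2. If the master has eligible columns, choose one, $q$. Otherwise replace $S$ by $S\cap C$ and price each subprogram at its basis $K^i$. If none has an eligible index, stop. Otherwise choose one from the first subprogram that does, add it to $S$, generate its column, and repeat this step.
3. Apply the ratio test to the variables in $C$ and the slacks of (5) along the master edge of $q$. If none blocks, stop. Otherwise choose a blocking index $r$. If $r\in C$, replace $C$ by $C+q-r$ and go to Step 2.
4. If $r\in K^i$, form $B'=(K\cup C)+q-r$ and select a new $K^i$ within $B'$. Set $C=B'\setminus K$ and $S=C\setminus X$. Regenerate the columns of block $i$ from the new key, and go to Step 2.

The handling of $S$ is that used in Birge's proofs. A supplemental variable stays available until the restricted problem is solved or the key changes, as in his problems (15) and (16). After a key change, all surviving basic supplemental columns are reinstated, as in his problem (20).

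Two conventions finish the definitions. Each keeps the prescription of [2] and extends it to cases that are tacitly excluded there.

**Columns.** If $v^i\ge0$ and the subprogram pivot on $j$ has a finite positive step, $g^j$ is the adjacent extreme point. Otherwise $g^j=u^j$, with $\varepsilon_j=0$ and $\theta_j=1$. Thus the form used in [2] for an extreme ray also serves when the step is zero or $v^i$ is infeasible.

**Keys.** In Step 4 of either strategy, the new $K^i$ is $K^i+q-r$, as in [2], whenever this is a basis of $W^i$. Otherwise it is a basis of $W^i$ within the stated set, selected by any rule common to the two strategies.

Examples after the theorem show that these additional cases occur.

## III. Main Results

As in [2], the strategies start from the same basis, $B=K\cup C$, and share their rules for choosing among eligible indices and among blocking indices. These rules are *index-based*: they may use the candidate indices, the current index sets and the earlier pivots, but not the magnitudes of tableau entries. Bland's rule [3] and the least recently considered rule [4] are examples.

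**Lemma.** Let $K$ be any key, let $S$ be any set of nonkey $y$ indices, and let $C\subseteq X\cup S$ have $m_0$ elements. Then $C$ specifies a master basis if and only if $B=K\cup C$ is a basis of (1). In that case:

(a) The master's basic solution represents the basic solution of $B$. It satisfies the constraints of (4) and (5) if and only if $B$ is feasible.

(b) An index in $X\cup S$ is eligible in the master if and only if it is eligible in (1).

(c) If $B$ is feasible, then for each $q\in(X\cup S)\setminus C$ the ratio tests of KCS and FBS have the same blocking indices.

(d) An index in $J^i\setminus K$ is eligible in subprogram $i$ at $K^i$ if and only if it is eligible in (1).

**Proof:** Substituting $\lambda_0^i=1-\sum_{j\in S^i}\varepsilon_j\lambda_j$ in (3) gives

$$y^i(\lambda)=v^i+\sum_{j\in S^i}\theta_j\lambda_ju^j.$$

Compare this with (2). Since each $\theta_j>0$, the map $(x,\lambda)\mapsto(x,y(\lambda))$ is an affine bijection from the solutions of the equations of (4) onto those solutions of the equations of (1) that vanish outside $X\cup K\cup S$. It preserves $x$ and the objective, and

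$$y_j=\theta_j\lambda_j\quad(j\in S),\qquad y_r=\text{the slack in row }r\text{ of (5)}\quad(r\in K).\tag{7}$$

In particular, the master solutions supported on $C$ and the key columns correspond to the solutions supported on $B$. Each of these sets is the solution set of a square system, and a square system is nonsingular exactly when it has a unique solution. This proves the claim about bases and, with (7), part (a).

Allowing one more variable $q$ to be positive shows that the map carries the master edge of $q$ onto its edge in (1). The step is multiplied by $\theta_q$ if $q\in S$ and is unchanged if $q\in X$. The two slopes of the objective therefore have the same sign, which is (b). By (7), the two ratio tests examine the same quantities, index by index, up to positive factors. This is (c).

For (d), let $j\in J^i\setminus K$. We may assume $j\in S$, since adding a nonbasic column alters neither the master basis nor its prices. The key column is basic, so $\sigma^i=(d^i-\pi T^i)v^i$. The reduced cost of $\lambda_j$ is thus

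$$(d^i-\pi T^i)g^j-\varepsilon_j\sigma^i=\theta_j\,(d^i-\pi T^i)u^j.\tag{8}$$

By (2), this is $\theta_j$ times the reduced cost of $y_j$ in (6). Hence (d) follows from (b). ∎

**Theorem.** Let KCS and FBS, as defined in Section II, be applied to (1) with the same starting basis and the same index-based rules. Then they follow the same solution path. At every pivot they have the same entering and leaving indices and reach the same point $(x,y)$. If one stops, at an optimum or on an unbounded edge, so does the other.

**Proof:** We show by induction on the number of pivots that the strategies have the same $K$ and $S$, and that $K\cup C$ is the feasible basis $B$ held by FBS. By the Lemma and its part (a), $C$ then specifies a feasible master basis representing the current point of FBS. The claim holds at the start.

In Step 2, the eligible indices in $X\cup S$ agree by (b). If there are any, both strategies choose the same $q$. If there are none, both reduce $S$ to $S\cap B=S\cap C$. By (d), they then both stop or both add the same $q$ to $S$. In the latter case the new master column is eligible by (b), and no other is. Thus the same $q$ enters in both.

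In Step 3, by (c), both stop or both choose the same $r$. If $r\notin K$, the key is unchanged, and both $B$ and $K\cup C$ become $B+q-r$. If $r\in K$, both strategies apply the same key rule to the same basis $B'=B+q-r$. They obtain the same $K\subseteq B'$ and the same $S$, and $K\cup C=B'$ by construction. This completes the induction. ∎

The argument covers both phases of the simplex method. A Phase 1 problem has the form (1), and the induction can resume from the common state in which that phase ends. An artificial variable held at zero in Phase 2 blocks whenever it varies along the edge. By (7), this too is the same in both methods.

**Remark.** The following examples are not needed for the proof, but they explain the two conventions. Each has one block and minimizes $-y_1$ over nonnegative variables.

* *A zero step.* Take $x+y_1=1$ with the block $y_1-y_2+y_3=0$, and start with $x,y_3$ basic. Only $y_1$ is eligible, and its subprogram pivot returns the key point itself. If that point were used as the new column, KCS would generate it forever, while FBS reaches the value $-1$. The proof in [2] takes the step to be positive.
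* *An impossible exchange.* Take $x_1-x_2+y_1=1$ with the block $y_1+y_2=2$, and start with $x_1,y_2$ basic. First $y_1$ replaces $x_1$. Then $x_2$ replaces the key variable $y_2$, but $x_2$ cannot join the key.
* *An infeasible key point.* Take $x+y_1-y_2=1$ with the block $y_1+y_2+y_3=3$, $y_2+y_4=2$, and start with $x,y_3,y_4$ basic. First $y_1$ replaces $x$, and then $y_2$ replaces $y_3$. The new key point is $(0,3,0,-1)$, although the current solution of (1) is feasible.

## IV. Conclusion

KCS is the simplex method on (1), carried out in coordinates determined by the key and the scales $\theta_j$. Replacing a key column changes the coordinates and leaves the basis of (1) and its solution intact.

This view also accounts for the restriction on pivot rules. The master's reduced cost for $\lambda_j$ is exactly $\theta_j$ times the reduced cost of $y_j$ in (1), so signs are preserved while comparisons of size may not be. If KCS divides each such reduced cost by $\theta_j$ before choosing, the same proof applies to entering rules that use the values of the reduced costs, such as choosing the most negative.

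## References

[1] C. Barnhart, C. A. Hane, E. L. Johnson and G. Sigismondi, "A column generation and partitioning approach for multi-commodity flow problems," *Telecommunication Systems* 3 (1994) 239-258.

[2] J. R. Birge, "A Dantzig-Wolfe decomposition variant equivalent to basis factorization," Department of Industrial and Operations Engineering, The University of Michigan, Technical Report 84-3 (Ann Arbor, 1984). Published in *Mathematical Programming Study* 24 (1985), doi:10.1007/BFb0121042. Our comments and numbering refer to the report.

[3] R. G. Bland, "New finite pivoting rules for the simplex method," *Mathematics of Operations Research* 2 (1977) 103-107.

[4] W. H. Cunningham, "Theoretical properties of the network simplex method," *Mathematics of Operations Research* 4 (1979) 196-208.

[5] G. B. Dantzig and R. M. Van Slyke, "Generalized upper bounding techniques," *Journal of Computer and System Sciences* 1 (1967) 213-226.

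[6] G. B. Dantzig and P. Wolfe, "Decomposition principle for linear programs," *Operations Research* 8 (1960) 101-111.

[7] M. J. Kallio, "On large-scale linear programming," Systems Optimization Laboratory, Stanford University, Technical Report SOL 75-7 (Stanford, 1975).

[8] J. B. Rosen, "Primal partition programming for block diagonal matrices," *Numerische Mathematik* 6 (1964) 250-260.

[9] Stanford Graduate School of Business, "A note on the relation between the generalized GUB-technique and Dantzig-Wolfe decomposition," working paper, www.gsb.stanford.edu/index.php/node/319481.

[10] C. Winkler, "Basis factorization for block-angular linear programs: unified theory of partitioning and decomposition using the simplex method," IIASA Research Report RR-74-22 (Laxenburg, 1974).
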